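\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\rE}{\mathbf{E}}
\newcommand{\rP}{\mathbf{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\slack}{\mathrm{slack}}
\newcommand{\hbeta}{\hat\beta}
\newcommand{\bbeta}{\bar\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Tractable Convex Regularizer with Optimal Sample Complexity\\ for Graph Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
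\maketitle

\begin{abstract}
When the support of a sparse vector consists of a few connected clusters in a known graph, nonconvex algorithms recover it from fewer measurements than the Lasso needs. We show that a tractable convex regularizer can do the same on every graph. Given edge costs that satisfy a local Kraft inequality, we construct at random a norm with a second-order cone representation of polynomial size. At every signal, its Gaussian sample complexity is at most a universal constant times the cost of the cheapest Steiner tree containing the support. For $k$ nonzeros in $m$ clusters of a bounded degree graph on $p$ vertices, this gives the optimal order $k+m\log(ep/m)$, without knowledge of $k$, $m$ or the noise level. In denoising, the same norm satisfies an oracle inequality with leading constant one. The proof builds a dual certificate from a smoothed analysis of a network design linear program.
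\end{abstract}

\section{Introduction}

We consider the estimation of a vector $\beta_*\in\Real^p$ whose nonzero coordinates are clustered in a known graph. The data are
\begin{equation}
y=X\beta_*+\sigma\epsilon , \label{eq:model}
\end{equation}
where the entries of $X\in\Real^{n\times p}$ and $\epsilon\in\Real^n$ are independent $N(0,1)$ variables. The estimators of interest are convex programs such as
\begin{equation}
\hbeta\in\arg\min_{\beta\in\Real^p}\big[\,\|y-X\beta\|_2+2R(\beta)\,\big], \label{eq:est}
\end{equation}
where $R$ is a norm that may depend on the graph but not on the data.

For example, suppose that the graph has bounded degree and that $\beta_*$ has $k$ nonzero coordinates, which form $m$ connected clusters. Such a support can be described with
\begin{equation}
O\big(k+m\log(ep/m)\big) \label{eq:target}
\end{equation}
bits, and greedy or thresholding algorithms recover $\beta_*$ from this many measurements. The $\ell_1$ norm needs order $k\log(ep/k)$. The question is whether (\ref{eq:target}) can be attained by a convex regularizer that is computable in polynomial time.

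We answer the question affirmatively, for all graphs and for more general weighted models. Our norm is defined by the standard flow relaxation of the Steiner tree problem, with edge lengths drawn at random from a particular distribution. The randomness ensures that only $O(k)$ edges are tight at a given signal. This leaves room to absorb Gaussian noise into the subdifferential.

\section{Related Work}

Baraniuk, Cevher, Duarte and Hegde \cite{BCDH10} showed that $O(k)$ measurements suffice for supports that are rooted subtrees; see \cite{CT16} for explicit constants. Huang, Zhang and Metaxas \cite{HZM11} measured structure by a coding complexity, introduced graph coding, and analyzed a greedy algorithm. Hegde, Indyk and Schmidt \cite{HIS15} defined the weighted graph model and gave a fast algorithm based on approximate projections, with optimal sample complexity in a wide range of parameters. All these methods are nonconvex.

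Convex regularizers for the same purpose include the latent group Lasso and graph Lasso \cite{JOV09}, the variational norms of \cite{MMP13}, relaxations of combinatorial penalties \cite{OB12}, and path coding penalties for acyclic directed graphs, which are computed by network flows \cite{MY13}. As in \cite{MMP13,OB12}, our dual ball is obtained by constraining the squared coordinates to lie in a convex set. The theory of such norms is most complete for submodular penalties. The Steiner cost is submodular when the graph is a tree, but in general it is not submodular and is NP-hard to evaluate. The choice of a best convex regularizer for a model, without computational constraints, is studied in \cite{TGV21}.

The closest sample complexity results are those of Rao, Recht and Nowak \cite{RRN12}, which are stated in terms of the number of active groups of the latent group Lasso. They do not yield (\ref{eq:target}) for all signals of a graph model. Indeed, take as groups the connected sets of size $B$, and take a signal with a single nonzero coordinate $j$. Every subgradient then vanishes at all other vertices within distance $B-1$ of $j$. Exact recovery therefore needs as many measurements as this ball has vertices. On an expander, with $B$ of order $\log p$, that is a power of $p$. To our knowledge, no polynomial-time convex regularizer was known to improve on $k\log(ep/k)$ for all clustered signals on general bounded degree graphs.

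We use several known tools. The reduction of recovery to the distance between a Gaussian vector and a subdifferential is from \cite{CRPW12}, and the oracle inequality in terms of a dual certificate is from \cite{ZZ12}. The square-root loss in (\ref{eq:est}) is that of \cite{BCW11}. Uncrossing of cuts \cite{Jain01} and moat growing \cite{GW95} are standard in network design. The comparison of violated constraints with tight ones is a Poisson form of the sampling lemma of \cite{GaWe01}. The new ingredients are the distribution of the lengths, the resulting count of tight and nearly tight paths, and the use of this count to construct subgradients.

\section{The Network Norm}

Throughout, $g\sim N(0,I_p)$, $[p]=\{1,\ldots,p\}$, and $\dist$ is Euclidean distance. An unordered pair of distinct vertices is written $ab$. A function on edges or on vertices is extended to paths and forests by summation.

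\begin{definition}[Steiner Complexity]
A coding graph is a connected graph $(V,E)$ with $N$ vertices, a root $o$ such that $[p]\subset V\setminus\{o\}$, and edge costs $c_{ab}\ge1$ satisfying
\begin{equation}
\sum_{b:\,ab\in E}e^{-c_{ab}}\le1\qquad\text{for all }a\in V. \label{eq:kraft}
\end{equation}
For nonempty $S\subset[p]$, $\st(S)$ is the smallest cost of a tree in $(V,E)$ that contains $S\cup\{o\}$.
\end{definition}

This is a version of the graph coding complexity of \cite{HZM11}. It is increasing in $S$, and $\st(S)\ge|S|$. Vertices outside $[p]$ are auxiliary. In Section~\ref{sec:examples} they encode the locations of the clusters, and $\st(S)$ is then bounded by (\ref{eq:target}).

\begin{definition}[Network Norm]
Let $t_{ab}>0$ be a length for every pair of vertices, adjacent or not. Let $K_t$ be the set of $u\in\Real^p$ for which there are functions $\phi_1,\ldots,\phi_p:V\to\Real$ with
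\begin{equation}
\phi_j(o)=0,\qquad \phi_j(j)\ge u_j^2,\qquad \sum_{j=1}^p|\phi_j(a)-\phi_j(b)|\le t_{ab}\quad\text{for all }ab. \label{eq:ball}
\end{equation}
The network norm is $R_t(\beta)=\max_{u\in K_t}\ip{u}{\beta}$.
\end{definition}

The set $K_t$ is a symmetric convex body. Hence $R_t$ is a norm, and $\partial R_t(\beta)$ is the set of maximizers $u$. Summing the last constraint over the edges of a tree gives
\begin{equation}
\|u_S\|_2^2\le t(T)\qquad\text{for }u\in K_t\text{ and any tree }T\text{ containing }S\cup\{o\}. \label{eq:radius}
\end{equation}
The identity $|x|\sqrt v=\inf_{\theta>0}[x^2/(4\theta)+\theta v]$ and linear programming duality give
\[
R_t(\beta)=\inf_{\theta,\gamma\ge0}\Big[\sum_j\frac{\beta_j^2}{4\theta_j}+\sum_{ab}t_{ab}\gamma_{ab}\Big],
\]
where, for each $j$ separately, the capacities $\gamma$ must support a flow of value $\theta_j$ from $o$ to $j$. This is a second-order cone program with $O(pN^2)$ variables and constraints.

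\subsection{Random Lengths}

Let $r$ be the shortest path metric on $(V,E)$ with edge lengths $c_{ab}+3$. Let $P$ be the symmetric matrix with entries $e^{-c_{ab}}$ on $E$ and zero elsewhere. By (\ref{eq:kraft}) its row sums are at most one. Summing over walks gives
\begin{equation}
\sum_{b\ne a}e^{-r_{ab}}\le\sum_{i\ge1}e^{-3i}<0.06 . \label{eq:subcritical}
\end{equation}
Put $H=I-(I-P)^{1/2}$. The power series of $1-\sqrt{1-x}$ has positive coefficients with sum one, and its first term is $x/2$. Also $H^2=2H-P$. Thus $H$ has positive entries, its row sums are at most one, and entrywise
\[
H\ge P/2,\qquad H^2\le2H .
\]
Finally, let $q(s)=e^s/(4+s)^2$ for $s\ge0$ and $q(s)=0$ for $s<0$, and define
\[
\lambda_{ab}(s)=\frac{H_{ab}}{64}\,q(s-r_{ab}).
\]
We draw the lengths independently, with
\begin{equation}
\rP(t_{ab}>s)=\exp\Big(-\int_0^s\lambda_{ab}\Big). \label{eq:law}
\end{equation}
In particular $t_{ab}\ge r_{ab}$. For a path $\pi$ from $a$ to $b$ in the complete graph on $V$, we call $\delta(\pi)=r(\pi)-r_{ab}\ge0$ its \emph{detour}. The next proposition says that the lengths are comparable to the costs, and that a direct connection has higher intensity than all indirect connections of the same length.

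\begin{proposition}\label{prop:lengths}
(a) For $ab\in E$, $(\rE\, t_{ab}^2)^{1/2}\le23c_{ab}$.\\
(b) For $a\ne b$, $\ell\ge1$ and all $s$,
\[
\sum_{\pi=(a,j_1,\ldots,j_\ell,b)}e^{\delta(\pi)/2}\,(\lambda_{aj_1}*\lambda_{j_1j_2}*\cdots*\lambda_{j_\ell b})(s)\le16^{-\ell}\lambda_{ab}(s),
\]
where the sum is over sequences of distinct vertices.
\end{proposition}
\begin{proof}
On $[0,\infty)$ we have $1/2\le q'/q\le1$ and $q(0)=1/16$. For $ab\in E$ it follows that
\[
\rP(t_{ab}>r_{ab}+s)\le\exp\big(-e^{-c_{ab}}(e^{s/2}-1)/1024\big).
\]
So $t_{ab}$ is stochastically dominated by $3c_{ab}+17+2\mathcal E$, with $\mathcal E$ standard exponential. This proves (a).

Splitting the convolution integral at $s/2$ gives
\[
(q*q)(s)\le 2e^s(4+s/2)^{-2}\int_0^\infty(4+x)^{-2}dx\le2q(s).
\]
Moreover $q(s-r(\pi))\le e^{-\delta(\pi)/2}q(s-r_{ab})$. The sum in (b) is therefore at most $64^{-\ell-1}2^\ell(H^{\ell+1})_{ab}\,q(s-r_{ab})$. Now use $H^{\ell+1}\le2^\ell H$.
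\end{proof}

\subsection{Dual Certificate Bounds}

Our main result is that the subdifferential at any signal contains a point close to a Gaussian vector. We call this point a dual certificate.

\begin{theorem}[Dual Certificate Bound]\label{thm:main}
Let $t$ be drawn from (\ref{eq:law}), independently of $g$. For every nonempty $S\subset[p]$ and every $\beta$ supported in $S$,
\[
\rE_{t,g}\,\dist^2\big(g,\,7\,\partial R_t(\beta)\big)\le7498\,\st(S).
\]
\end{theorem}

Averaging independent copies gives a single norm that works at every signal.

\begin{theorem}[One Norm for All Signals]\label{thm:all}
Let $\alpha\in(0,1)$. There is an integer $L$, polynomial in $N$, $\max c_{ab}$ and $1/\alpha$, with the following property. Let $t^1,\ldots,t^L$ be independent draws from (\ref{eq:law}), and let $R=\frac7L\sum_{i=1}^LR_{t^i}$. With probability at least $1-\alpha$,
\begin{equation}
\rE_g\,\dist^2(g,\partial R(\beta))\le\kappa(S):=7500\,\st(S) \label{eq:good}
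\end{equation}
holds simultaneously for all nonempty $S\subset[p]$ and all $\beta$ supported in $S$.
\end{theorem}

With this $R$, the estimator (\ref{eq:est}) is a second-order cone program of polynomial size. We treat the lengths as exact real numbers and measure complexity by arithmetic operations. Neither the constants nor the size of the program have been optimized.

\section{Constructing the Dual Certificate}

Since $\partial R_t(0)=K_t$ contains every other subdifferential, and $\st$ is increasing, it suffices to prove Theorem~\ref{thm:main} for $\beta\ne0$ and $S=\supp(\beta)$. Fix such a $\beta$, and let $k=|S|$ and $S_o=S\cup\{o\}$.

We realize the lengths through a Poisson process $\omega$ of \emph{links} $(ab,s)$, with intensity $\lambda_{ab}(s)ds$ for each pair $ab$. The link $(ab,s)$ joins $a$ to $b$ and has length $s$. Then $t_{ab}$ is the length of the shortest link joining $a$ to $b$. Let $\rho_\omega$ be the shortest path metric of this multigraph. Paths always have distinct vertices.

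We use the Mecke formula \cite[Theorem 4.4]{LP17}: for measurable $F\ge0$,
\[
\rE\sum_{\eta_1,\ldots,\eta_i\in\omega\text{ distinct}}F(\eta_1,\ldots,\eta_i;\omega)
=\int\rE\,F(\eta_1,\ldots,\eta_i;\omega+\eta_1+\cdots+\eta_i)\,\lambda(d\eta_1)\cdots\lambda(d\eta_i).
\]
Both parts of the certificate are described by nonnegative weights $z_{U,j}$, indexed by vertex sets $U$ and elements $j\in U$. For any such array we write
\[
z_U=\sum_jz_{U,j},\qquad z(j)=\sum_Uz_{U,j},\qquad d_z(a,b)=\sum_Uz_U\,|1_U(a)-1_U(b)| .
\]

\subsection{The Certificate on the Support}

Call an array indexed by $j\in U\subset S$ \emph{feasible} if $d_z\le\rho_\omega$ on $S_o\times S_o$. The feasible arrays form a compact convex set. We select one of them, $z=z^\omega$, by the following criteria in lexicographic order:
\begin{enumerate}
\item maximize $\sum_{j\in S}|\beta_j|\sqrt{z(j)}$;
\item minimize $\sum_{a,b\in S_o}d_z(a,b)$;
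\item maximize the entries of $z$ one after another, in a fixed order.
\end{enumerate}

\begin{proposition}\label{prop:z}
(a) $R_t(\beta)\le\sum_{j\in S}|\beta_j|\sqrt{z(j)}$.\\
(b) Any two sets $U$ with $z_U>0$ are nested or disjoint. Hence there are at most $2k-1$ such sets.\\
(c) Let $\omega'$ be another configuration of links. Suppose that $\rho_{\omega'}\ge d_z$ on $S_o\times S_o$, with equality at every pair where $\rho_\omega=d_z$. Then $z^{\omega'}=z$.
\end{proposition}
\begin{proof}
(a) Take $u$ and $\phi$ as in (\ref{eq:ball}). For $j\in S$, let $z'_{U,j}$ be the Lebesgue measure of the set of $x\in(0,u_j^2)$ such that $\{a\in S:\phi_j(a)>x\}=U$. These level sets contain $j$, and $z'(j)=u_j^2$. On $S_o$ we have $d_{z'}(a,b)\le\sum_j|\phi_j(a)-\phi_j(b)|\le\rho_\omega(a,b)$. So $z'$ is feasible, and the first criterion gives (a).

(b) Suppose that $z_{U,j}$ and $z_{U',j'}$ are positive and that $U\cap U'$, $U\setminus U'$ and $U'\setminus U$ are nonempty. We move an equal small weight from these two entries to two others. If $j\notin U'$ and $j'\notin U$, move it to $(U\setminus U',j)$ and $(U'\setminus U,j')$. Otherwise we may assume $j\in U'$, and we move it to $(U\cap U',j)$ and $(U\cup U',j')$.

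In both cases every $z(i)$ is preserved and no distance increases. In the first case the distance from $o$ to a point of $U\cap U'$ decreases. In the second case the distance from a point of $U\setminus U'$ to a point of $U'\setminus U$ decreases. This contradicts the second criterion.

(c) The array $z$ is feasible for $\omega'$. If $z'=z^{\omega'}$ differs from $z$, it is lexicographically better. The first criterion is concave and the others are linear, so $z+x(z'-z)$ is better than $z$ for all $x\in(0,1]$. For small $x$ this array is feasible for $\omega$, because $z'$ satisfies every constraint that is tight at $z$. This is a contradiction.
\end{proof}

By (b), the sets with $z_U>0$ form a rooted tree under inclusion. Let $\TT$ be the corresponding metric tree, in which $U$ is represented by a segment of length $z_U$ and the maximal sets are attached to the root. Map $a\in S_o$ to the far end of the segment of the smallest set containing $a$, or to the root if there is none. This map $f$ satisfies $d_\TT(f(a),f(b))=d_z(a,b)$.

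Divide the segment of $U$ into pieces of length $z_{U,j}$, labeled $j$. For $x\in\TT$, let $\chi_j(x)$ be the total length labeled $j$ on the path from the root to $x$. Then
\begin{equation}
\chi_j(f(o))=0,\qquad\chi_j(f(j))=z(j),\qquad\sum_{j\in S}|\chi_j(x)-\chi_j(x')|\le d_\TT(x,x'). \label{eq:chi}
\end{equation}

We need the classical \emph{extension property} of trees: a $1$-Lipschitz map into $\TT$, defined on a nonempty subset of a finite metric space, has a $1$-Lipschitz extension to the whole space. To extend it to one more point, one needs a common point of finitely many closed balls. These balls are subtrees, and they intersect pairwise by the triangle inequality. Helly's property for subtrees gives the common point.

\begin{definition}[Tight Links]
A path of links between distinct $a,b\in S_o$ is tight if its length equals $d_z(a,b)$. A link is tight if it lies on a tight path. Let $M$ be the number of tight links, and let $Z$ consist of $S_o$ and the endpoints of all tight links.
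\end{definition}

Extend $f$ to a $1$-Lipschitz map on $(V,\rho_\omega)$. Every extension maps a tight path isometrically into the geodesic between the images of its ends. The values of $f$ on $Z$ are therefore determined by $z$ and the tight paths. Define
\[
D(a,b)=d_\TT(f(a),f(b))\qquad(a,b\in Z).
\]
Then $D\le\rho_\omega$, and a tight link joining $a$ to $b$ has length $D(a,b)$. Proposition~\ref{prop:z}(c) also shows that
\begin{equation}
\text{deleting finitely many links that are not tight changes none of $z$, $Z$, $D$.} \label{eq:local}
\end{equation}

\subsection{Counting Tight and Nearly Tight Paths}

\begin{lemma}\label{lem:tight}
$\rE M\le7k$ and $\rE|Z|\le9k$.
\end{lemma}
\begin{proof}
Only the shortest link of a pair can be tight, so $M\le N^2$. Let $\nu=|Z\setminus S_o|$. Each of these $\nu$ vertices meets at least two tight links. Let $\nu_2$ be the number that meet exactly two. Counting endpoints gives $2M\ge3\nu-\nu_2$.

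The distance between two points of $\TT$ is the sum of their heights minus twice the height of their last common ancestor. That ancestor is one of the two points or a node of $\TT$. So the length of every tight link is an integer combination of the at most $2k-1$ positive numbers $z_U$ and the heights of the $\nu$ points $f(a)$, $a\in Z\setminus S_o$. Almost surely, the lengths of all links are linearly independent over $\mathbb Q$. Hence $M\le2k+\nu$. Eliminating $\nu$ gives
\begin{equation}
M\le6k+\nu_2 . \label{eq:count}
\end{equation}

We bound $\rE\nu_2$ by a switching argument. Let $\eta_1=(aj,s_1)$ and $\eta_2=(jb,s_2)$, where $j\notin S_o$. Suppose that in $\omega+\eta_1+\eta_2$ the tight links at $j$ are exactly $\eta_1$ and $\eta_2$. A tight path then uses both of them consecutively or uses neither. In particular $a\ne b$.

Replace the two links by the single link $\eta=(ab,s_1+s_2)$. No distance decreases, and every tight path becomes a path of the same length with the same ends. By Proposition~\ref{prop:z}(c), the selected array is unchanged. Thus $\eta$ is tight in $\omega+\eta$. The Mecke formula and Proposition~\ref{prop:lengths}(b) now give
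\[
\rE\nu_2\le\sum_{ab}\int\rP\big((ab,s)\text{ is tight in }\omega+(ab,s)\big)\sum_{j\ne a,b}(\lambda_{aj}*\lambda_{jb})(s)\,ds\le\frac{\rE M}{16}.
\]
With (\ref{eq:count}), this yields $\rE M\le6.4k$. Finally $\nu\le M$, so $|Z|\le k+1+M$.
\end{proof}

An \emph{excursion} is a path $\pi$ of links, taken up to reversal, whose ends $a,b$ are in $Z$ and which has $\ell(\pi)\ge1$ interior vertices, all outside $Z$. We write $\slack(\pi)\ge0$ for its length minus $D(a,b)$.

\begin{lemma}\label{lem:excursions}
$\displaystyle\rE\sum_{\text{\rm excursions }\pi}8^{\ell(\pi)}e^{\delta(\pi)/2-2\,\slack(\pi)}\le8k$.
\end{lemma}
\begin{proof}
Let $a,b\in Z$ and $0<s<D(a,b)$. We claim that $\eta=(ab,s)$ is tight in $\omega+\eta$. Otherwise, by (\ref{eq:local}), the configuration $\omega+\eta$ has the same $Z$ and $D$ as $\omega$. Then $D(a,b)\le\rho_{\omega+\eta}(a,b)\le s$, which is false. By the Mecke formula,
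\begin{equation}
\rE\sum_{ab\subset Z}\int_0^{D(a,b)}\lambda_{ab}(s)\,ds\le\rE M\le7k. \label{eq:violators}
\end{equation}

Put $I_{ab}=\int_0^\infty e^{-2x}\lambda_{ab}(D(a,b)+x)\,dx$ and $s_0=\max(D(a,b)-r_{ab},0)$. Since $q$ is nondecreasing and $q'\le q$ on $[0,\infty)$,
\[
I_{ab}\le\frac{H_{ab}}{64}\,q(s_0)\le\frac{H_{ab}}{64}\Big(\frac1{16}+\int_0^{s_0}q\Big)=\frac{H_{ab}}{1024}+\int_0^{D(a,b)}\lambda_{ab}.
\]
The row sums of $H$ are at most one. So Lemma~\ref{lem:tight} and (\ref{eq:violators}) give $\rE\sum_{ab\subset Z}I_{ab}\le8k$.

Every link of an excursion has an endpoint outside $Z$, and so is not tight. By (\ref{eq:local}), if inserted links form an excursion in the enlarged configuration, then that configuration has the same $Z$ and $D$ as $\omega$. Apply the Mecke formula with $\ell+1$ links, and then Proposition~\ref{prop:lengths}(b):
\[
\rE\sum_{\pi:\,\ell(\pi)=\ell}e^{\delta(\pi)/2-2\,\slack(\pi)}\le16^{-\ell}\,\rE\sum_{ab\subset Z}I_{ab}\le16^{-\ell}\cdot8k .
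\]
Multiply by $8^\ell$ and sum over $\ell\ge1$.
\end{proof}

\subsection{The Certificate off the Support}

The construction in this subsection depends on $g$ and $r$, but not on $\omega$. Give each $j\in[p]$ the budget $\xi_j=g_j^2/49$, and give the other vertices budget zero. We run the moat growing process of Goemans and Williamson \cite{GW95} on the complete graph on $V$.

The process maintains an array $w$, initially zero, and a forest, initially without edges. The components of the forest are called \emph{clusters}. A cluster $U$ is \emph{active} if one of its vertices has unspent budget. In that case the smallest such vertex $j$ spends its budget on $w_{U,j}$ at unit rate. Whenever $d_w(a,b)=r_{ab}/4$ for $a,b$ in different clusters, the edge $ab$ is added to the forest, one edge at a time. The process stops when all budgets are spent.

Once two vertices share a cluster, their distance $d_w$ stops growing. At the end we therefore have
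\begin{equation}
w(j)=\xi_j,\qquad d_w\le r/4 . \label{eq:w}
\end{equation}
Let $\dep(a)=\sum_{U\ni a}w_U$. For $J\subset V$, define
\[
W(J)=\max\big\{\xi(F):\ F\text{ is a forest, every component of }F\text{ meets }J,\ r(F)\le8\,\xi(F)\big\}.
\]
Here $F$ is a subgraph of the complete graph, possibly empty or with isolated vertices. The sum $\xi(F)$ is over its vertices and $r(F)$ is over its edges. Note that $W$ is increasing in $J$.

\begin{lemma}\label{lem:moats}
For every vertex $a$, $\dep(a)\le W(\{a\})$. For every path $\pi$ with vertex set $J$,
\[
d_w(\pi)\le\delta(\pi)/4+4W(J).
\]
\end{lemma}
\begin{proof}
We first show, by the pruning argument of \cite{GW95}, that any two vertices $a,b$ of a final cluster, possibly equal, lie in a tree $T$ inside that cluster with
\begin{equation}
r(T)/8\le\sum_{U\cap T\ne\emptyset}w_U\le\xi(T). \label{eq:gw}
\end{equation}
Call a set \emph{spent} if it was an inactive cluster at some time. Start with the tree of the final cluster. While some spent set contains neither $a$ nor $b$ and is left by exactly one edge of the current tree, delete its vertices. Let $T$ be the tree that remains.

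A vertex of a spent set pays only for subsets of that set. So a deleted vertex pays for no set that meets $T$. This proves the right inequality in (\ref{eq:gw}).

For the left inequality, let $\deg(U)$ be the number of edges of $T$ leaving $U$. Every forest edge satisfies $d_w=r/4$, so $r(T)/4=\sum_Uw_U\deg(U)$. At any time, contracting the current clusters turns $T$ into a tree. By the pruning rule, this tree has at most two inactive leaves. Hence the degrees of its active nodes sum to at most twice their number. Integrating over time gives $\sum_Uw_U\deg(U)\le2\sum_{U\cap T\ne\emptyset}w_U$, and (\ref{eq:gw}) follows. The case $a=b$ proves the first claim of the lemma.

Now cut $\pi$ into segments. The first segment runs from the first vertex of $\pi$ to the last vertex of $\pi$ in the same final cluster. The next starts at the following vertex, and so on. Let the $i$th segment $\pi_i$ have ends $a_i,b_i$, and let $T_i$ be their tree from (\ref{eq:gw}). The $T_i$ lie in distinct final clusters, so $\sum_i\xi(T_i)\le W(J)$. The triangle inequality gives
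\[
\sum_ir(\pi_i)\le\delta(\pi)+\sum_ir_{a_ib_i}\le\delta(\pi)+8W(J).
\]
By (\ref{eq:w}), the segments contribute at most $\delta(\pi)/4+2W(J)$ to $d_w(\pi)$. The edges between segments contribute at most $\sum_i[\dep(a_i)+\dep(b_i)]\le2\sum_i\xi(T_i)\le2W(J)$.
\end{proof}

\begin{lemma}\label{lem:W}
For every $J\subset V$, $\rE_g\,e^{9W(J)}\le4^{|J|}$.
\end{lemma}
\begin{proof}
A forest in the definition of $W(J)$ satisfies $9\xi(F)\le17\xi(F)-r(F)$. Also $\rE e^{17\xi_a}\le(15/49)^{-1/2}<2$. Writing $|F|$ for the number of vertices, we obtain
\[
\rE e^{9W(J)}\le\sum_F2^{|F|}e^{-r(F)}\le\prod_{a\in J}(1+G_a),\qquad G_a=\sum_{\text{trees }T\ni a}2^{|T|}e^{-r(T)},
\]
where $F$ ranges over forests all of whose components meet $J$. Let $G_a^h$ be the part of $G_a$ due to trees of height at most $h$ when rooted at $a$. Then $G_a^0=2$ and $G_a^{h+1}\le2\prod_{b\ne a}(1+e^{-r_{ab}}G_b^h)$. Since $2e^{0.18}<3$, induction and (\ref{eq:subcritical}) give $G_a\le3$.
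\end{proof}

\subsection{Proofs of the Dual Certificate Bounds}

\begin{proof}{\bf of Theorem~\ref{thm:main}.}
Call an excursion \emph{bad} if $d_w(\pi)>\slack(\pi)$. Let $Y$ consist of $Z$ and the vertices of all bad excursions. Obtain $w'$ from $w$ by setting $w_{U,j}$ to zero whenever $U$ meets $Y$. Define the residual lengths
\[
t'_{ab}=t_{ab}-d_{w'}(a,b)\ge3r_{ab}/4>0,
\]
and let $\rho'$ be their shortest path metric.

We claim that $\rho'\ge D$ on $Z\times Z$. Cut a path between two vertices of $Z$ at its visits to $Z$. Each piece is a single link within $Z$ or an excursion. Along a link within $Z$ or a bad excursion, $d_{w'}$ vanishes, and the residual length is at least $\rho_\omega\ge D$ between the ends. Along any other excursion, the length is reduced by at most $d_w(\pi)\le\slack(\pi)$. The triangle inequality for $D$ proves the claim.

By the extension property, the restriction of $f$ to $Z$ extends to a $1$-Lipschitz map $\tilde f:(V,\rho')\to\TT$. Define
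\[
\begin{array}{lll}
\phi_j=\chi_j\circ\tilde f, & u_j=\sgn(\beta_j)\sqrt{z(j)}, & j\in S,\\[1mm]
\phi_j=\sum_Uw'_{U,j}1_U,\quad & u_j=\sgn(g_j)\sqrt{w'(j)},\quad & j\in[p]\setminus S .
\end{array}
\]
By (\ref{eq:chi}) and $o\in Y$, we have $\phi_j(o)=0$, $\phi_j(j)=u_j^2$, and
\[
\sum_j|\phi_j(a)-\phi_j(b)|\le\rho'(a,b)+d_{w'}(a,b)\le t_{ab}.
\]
Thus $u\in K_t$. Proposition~\ref{prop:z}(a) gives $\ip{u}{\beta}\ge R_t(\beta)$, so $u\in\partial R_t(\beta)$.

It remains to compare $7u$ with $g$. The vector $u_S$ is independent of $g$. Apply (\ref{eq:radius}) to an optimal Steiner tree and use Proposition~\ref{prop:lengths}(a):
\[
\rE\|g_S-7u_S\|_2^2\le k+49\cdot23\,\st(S).
\]
For $j\notin S$ we have $(g_j-7u_j)^2=49(\sqrt{w(j)}-\sqrt{w'(j)})^2\le49(w(j)-w'(j))$. Let $J_\pi$ be the vertex set of $\pi$. By Lemma~\ref{lem:moats}, the total weight removed is at most
\[
\sum_{a\in Y}\dep(a)\le\sum_{a\in Z}W(\{a\})+\sum_{\pi\text{ bad}}\ell(\pi)\,W(J_\pi).
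\]

Lemma~\ref{lem:W} and Jensen's inequality give $\rE_gW(\{a\})\le(\log4)/9$. By Lemma~\ref{lem:tight}, the first sum has expectation at most $2k$.

By Lemma~\ref{lem:moats}, a bad excursion satisfies $\delta(\pi)/2+8W(J_\pi)-2\,\slack(\pi)>0$. Using $\ell\le2^\ell$ and $W\le e^W$, we bound the second sum by
\[
\sum_{\text{excursions }\pi}2^{\ell(\pi)}e^{9W(J_\pi)}e^{\delta(\pi)/2-2\,\slack(\pi)} .
\]
The excursions depend only on $\omega$, and $|J_\pi|=\ell(\pi)+2$. By Lemmas~\ref{lem:W} and~\ref{lem:excursions}, the expectation is at most $16\cdot8k$. Since $k\le\st(S)$, we conclude that
\[
\rE\|g-7u\|_2^2\le(1+49\cdot23+49\cdot130)\,\st(S)=7498\,\st(S).
\]
\end{proof}

\begin{proof}{\bf of Theorem~\ref{thm:all}.}
Let $F_\beta(t,g)=\dist^2(g,7\partial R_t(\beta))$. By (\ref{eq:radius}), these functions have the envelope $\bar F=2\|g\|_2^2+98\,t(T)$, where $T$ is an optimal Steiner tree for $[p]$. Proposition~\ref{prop:lengths}(a) gives $(\rE\bar F^2)^{1/2}=O(N\max c_{ab})$.

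The statement $F_\beta(t,g)\le s$ says that there is $u\in K_t$ with $\|g-7u\|_2^2\le s$ such that $\ip{u'}{\beta}\le\ip{u}{\beta}$ for all $u'\in K_t$. By (\ref{eq:ball}), this is a formula with two quantifier blocks and $N^{O(1)}$ variables and quadratic inequalities. Quantifier elimination \cite{Ren92} turns it into a Boolean combination of $2^{N^{O(1)}}$ polynomial inequalities of degree $2^{N^{O(1)}}$.

A family of sets with $p$ real parameters, defined by a Boolean combination of $A$ polynomial inequalities of degree at most $B$, has VC dimension at most $2p\log_2(8eAB)$ \cite{GJ95}. Hence the subgraphs of the functions $F_\beta$ have VC dimension $v=N^{O(1)}$. For independent copies $(t^i,g^i)$, the maximal inequality for VC classes \cite[Theorems 2.6.7 and 2.14.1]{VW96} gives
\[
\rE\sup_\beta\Big|\frac1L\sum_{i=1}^LF_\beta(t^i,g^i)-\rE F_\beta\Big|\le C\sqrt{v\,\rE\bar F^2/L},
\]
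with a universal constant $C$. Choose $L$ so that the right side is at most $\alpha$.

By Jensen's inequality we may integrate out the $g^i$ inside the supremum. Markov's inequality then shows that, with probability at least $1-\alpha$,
\[
\frac1L\sum_{i=1}^L\rE_gF_\beta(t^i,g)\le\rE F_\beta+1\qquad\text{for all }\beta .
\]
An average of subgradients is a subgradient of the average. So $\dist^2(g,\partial R(\beta))\le\frac1L\sum_iF_\beta(t^i,g)$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Oracle Inequality and Recovery Bound}

In this section $R$ is any fixed norm satisfying (\ref{eq:good}). We write $\beta_{*,S}$ for the vector that agrees with $\beta_*$ on $S$ and vanishes elsewhere.

\begin{theorem}[Sharp Oracle Inequality]\label{thm:oracle}
Let $y=\beta_*+\sigma g$ with arbitrary $\beta_*\in\Real^p$, and let $\hbeta$ minimize $\frac12\|y-\beta\|_2^2+\sigma R(\beta)$. Then
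\[
\rE\|\hbeta-\beta_*\|_2^2\le\min_{S\ne\emptyset}\big[\,\|\beta_*-\beta_{*,S}\|_2^2+\sigma^2\kappa(S)\,\big].
\]
\end{theorem}
\begin{proof}
The deterministic step is a special case of the dual certificate bound of \cite[Corollary 4.3]{ZZ12}, and we include the argument. Let $\bbeta=\beta_{*,S}$, $h=\hbeta-\bbeta$ and $u\in\partial R(\bbeta)$. Since $y-\hbeta\in\sigma\partial R(\hbeta)$, monotonicity of the subdifferential gives $\ip{y-\hbeta-\sigma u}{h}\ge0$. Therefore
\[
\|\hbeta-\beta_*\|_2^2+\|h\|_2^2-\|\bbeta-\beta_*\|_2^2=2\ip{\hbeta-\beta_*}{h}\le2\sigma\ip{g-u}{h}\le\sigma^2\|g-u\|_2^2+\|h\|_2^2 .
\]
Minimize over $u$ and take expectations.
\end{proof}

The minimization over $S$ is a prize-collecting Steiner tree problem. The estimator matches its value, with constant one on the approximation error, without solving it.

\begin{theorem}[Recovery with Gaussian Design]\label{thm:recovery}
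Consider (\ref{eq:model}) with arbitrary $\beta_*\in\Real^p$ and $\sigma\ge0$. Fix a nonempty $S$ and $\tau>0$, and put $\mu=\sqrt{\kappa(S)}+\tau$. If $\sqrt n\ge20(\mu+1)$, then with probability at least $1-3e^{-\tau^2/2}$ every solution of (\ref{eq:est}) satisfies
\[
\|\hbeta-\beta_*\|_2\le8\|\beta_*-\beta_{*,S}\|_2+12\,\sigma\mu/\sqrt n .
\]
In particular, without noise, a signal supported in $S$ is recovered exactly from $O(\st(S)+\tau^2)$ measurements.
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(S)$, $\bbeta=\beta_{*,S}$, $G=\partial R(\bbeta)$ and $\psi(h)=\max_{u\in G}\ip{u}{h}$. For all $\zeta$ and $h$,
\begin{equation}
\ip{\zeta}{h}\le\psi(h)+\dist(\zeta,G)\|h\|_2 . \label{eq:psi}
\end{equation}
By Jensen's inequality, $\rE\,\dist(\tilde g,G)\le\sqrt\kappa$ for every centered Gaussian vector $\tilde g$ with covariance at most $I$. The case $\tilde g=0$ gives $\psi(h)\ge-\sqrt\kappa\|h\|_2$.

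Let $h=\hbeta-\bbeta$ and $v=X\bbeta-y$. The optimality of $\hbeta$ implies
\begin{equation}
\|v+Xh\|_2+2\psi(h)\le\|v\|_2 . \label{eq:basic}
\end{equation}
In particular $2\psi(h)\le\|Xh\|_2$ and $2\psi(h)\le\|v\|_2$.

Gordon's theorem \cite{Gor88} states that for a set $A$ of unit vectors, with probability at least $1-e^{-\tau^2/2}$,
\[
\inf_{x\in A}\|Xx\|_2\ge\sqrt n-1-\rE\sup_{x\in A}\ip{g}{x}-\tau .
\]
Take $A=\{x:\|x\|_2=1,\ \psi(x)\le\sqrt n/3\}$. By (\ref{eq:psi}), the right side is at least $2\sqrt n/3-1-\mu\ge0.6\sqrt n$. If the direction of $h$ is not in $A$, then $\|Xh\|_2\ge2\psi(h)\ge(2\sqrt n/3)\|h\|_2$. In either case
\begin{equation}
\|Xh\|_2\ge0.6\sqrt n\,\|h\|_2 . \label{eq:lower}
\end{equation}

Let $d=\bbeta-\beta_*$ and $s^2=\|d\|_2^2+\sigma^2$. If $s=0$, then $v=0$ and (\ref{eq:basic}) gives $\|Xh\|_2\le2\sqrt\kappa\|h\|_2$. With (\ref{eq:lower}) this forces $h=0$.

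Suppose now that $s>0$, and let $\zeta=-X^\top v/\|v\|_2$. Moving $2\psi(h)$ to the right in (\ref{eq:basic}) and squaring gives
\[
\|Xh\|_2^2\le2\|v\|_2\big(\ip{\zeta}{h}-2\psi(h)\big)+4\psi(h)^2 .
\]
If $\psi(h)\ge0$, use $4\psi(h)^2\le2\|v\|_2\psi(h)$. If $\psi(h)<0$, use $|\psi(h)|\le\sqrt\kappa\|h\|_2$. Together with (\ref{eq:psi}), (\ref{eq:lower}) and $4\kappa\le n/100$, both cases yield
\begin{equation}
0.35\,n\|h\|_2\le2\|v\|_2\big(\dist(\zeta,G)+\sqrt\kappa\big). \label{eq:last}
\end{equation}

We have $v\sim N(0,s^2I_n)$ and $X=vd^\top/s^2+\tilde X$, where $\tilde X$ is independent of $v$ and has independent $N(0,I-dd^\top/s^2)$ rows. Thus $\zeta=\tilde g-\|v\|_2\,d/s^2$ with $\tilde g\sim N(0,I-dd^\top/s^2)$. By Gaussian concentration, $\dist(\tilde g,G)\le\mu$ and $\|v\|_2\le1.05s\sqrt n$, except with probability at most $2e^{-\tau^2/2}$. Substituting in (\ref{eq:last}),
\[
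\|h\|_2\le12s\mu/\sqrt n+6.3\|d\|_2\le12\sigma\mu/\sqrt n+7\|d\|_2 .
\]
The triangle inequality completes the proof.
\end{proof}

The norm is the same for all signals. The probability over $X$ in Theorem~\ref{thm:recovery} refers to a fixed signal; we do not prove recovery of all signals from a single draw of $X$.

\section{Examples}\label{sec:examples}

In each example we specify a coding graph and bound $\st(S)$. Theorems~\ref{thm:all}, \ref{thm:oracle} and~\ref{thm:recovery} then give a polynomial-size convex program with sample complexity $O(\st(S))$. For signals supported in $S$, its squared error is $O(\sigma^2\st(S))$ in denoising and $O(\sigma^2\st(S)/n)$ in regression.

\subsection{Tree sparsity}

Let the coordinates be the nodes of a binary tree, as for wavelet coefficients. Join the top node to $o$, and give every edge the cost $\log3$. A rooted subtree $S$ with $k$ nodes has $\st(S)=k\log3$. Thus one norm attains the $O(k)$ measurement bound of \cite{BCDH10} for all $k$.

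\subsection{Graph sparsity and the weighted graph model}

Let $\Gamma$ be a graph on $[p]$, $p\ge2$, with positive integer edge weights $x_{ab}$. Suppose that at most $\Delta$ edges of the same weight meet at any vertex. Give the edge $ab$ the cost $1+\log\Delta+2\log x_{ab}$. Add an auxiliary binary tree of depth $\lceil\log_2p\rceil$ with root $o$, leaf set $[p]$ and edge costs $2$. Condition (\ref{eq:kraft}) holds because $3e^{-2}<1$ and $e^{-2}+e^{-1}\sum_{x\ge1}x^{-2}<1$.

Suppose that $|S|=k$ and that $S$ is spanned by a forest of $\Gamma$ with $m$ components and total weight at most $B$. Connecting one vertex of each component to $o$ uses at most
\[
\sum_{i=1}^{\lceil\log_2p\rceil}\min(2^i,m)=O(m\log(ep/m))
\]
auxiliary edges. By concavity of the logarithm,
\[
\st(S)=O\big(k\log(e\Delta)+k\log(1+B/k)+m\log(ep/m)\big).
\]
This is the sample complexity that \cite{HIS15} obtain with a nonconvex algorithm. Our estimator (\ref{eq:est}) uses none of $k$, $m$, $B$ and $\sigma$.

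With unit weights and bounded degree we obtain (\ref{eq:target}). This order is optimal on every connected graph. The model with at most $k$ nonzeros in at most $m$ clusters contains all $m$-sparse vectors, and its closure contains a $k$-dimensional coordinate subspace. Its minimax denoising risk is therefore at least of order $\sigma^2(k+m\log(ep/m))$ \cite{BM01}, which matches Theorem~\ref{thm:oracle}. In particular, no convex regularizer, tractable or not, satisfies (\ref{eq:good}) on this model with a bound of smaller order.

\subsection{Overlapping groups}

Let $A_1,\ldots,A_Q$ be groups of coordinates that cover $[p]$, where $Q\ge2$ and each coordinate is in at most $\Delta$ groups. Take an auxiliary binary tree as above, with one leaf for each group. From the leaf of each group run a path through its coordinates, with edge costs $1+\log(2\Delta)$. Condition (\ref{eq:kraft}) holds. If $S$ is covered by $m$ groups $A_{i_1},\ldots,A_{i_m}$, then
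\[
\st(S)=O\Big(\log(e\Delta)\sum_{l=1}^m|A_{i_l}|+m\log(eQ/m)\Big).
\]
The bound applies to every vector supported in these groups, whatever the relative sizes of its entries, and it depends on the overlap only logarithmically.

\end{document}
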